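# Minimizing the Kikuchi Free Energy of a Well-Conditioned Gaussian Model Is Exponentially Accurate on Square Grids and Fails on Cubic Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized belief propagation tries to reduce the error of loopy belief propagation by using the Kikuchi free energy of larger clusters. We ask whether minimizing this free energy becomes exact as the clusters grow, for Gaussian models with Gaussian beliefs on squares or cubes of side $L$. Let the model have interaction range $r$ and condition number at most $\kappa$, and put $\xi=r\sqrt\kappa$. In two dimensions, once $L\ge C\xi\log 2\xi$, the global minimizer is unique and every cluster marginal has error at most $e^{-\gamma L/\xi}$. Neither weak coupling nor translation invariance is assumed, and the exponent is optimal up to the constant $\gamma$. In three or more dimensions, for $L\ge3$ and grids of side at least $L+6$, the free energy is unbounded below for every model. We also give a homogeneous, diagonally dominant model in three dimensions such that, for every $L\ge2$ and large grids, every local minimum is inaccurate on a fixed fraction of the clusters.

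## 1 Introduction

Belief propagation (BP) computes marginal probabilities by local operations. It is exact on trees and approximate on graphs with loops. The standard way to reduce its error is Kikuchi's cluster variation method [1][2], which treats the loops inside chosen clusters exactly. The fixed points of generalized belief propagation (GBP) correspond to stationary points of the resulting Kikuchi free energy [3]. The method rests on the expectation that larger clusters bring its answer closer to the truth.

For Gaussian distributions, the accuracy of ordinary BP has been studied for the means [4] and, under walk-summability, for the variances [5]. Its free energy and fixed points are analyzed in [6][7]. Nishiyama and Watanabe [8] calculated its Kullback-Leibler (KL) error exactly on a single loop, and to leading order at weak coupling on any graph. One of their motivations was probabilistic image processing, where BP and GBP on Gaussian grids had been assessed numerically [9][10].

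Less is known about growing clusters. Schlijper [11][12] proved that suitable cluster hierarchies converge to the true free energy density for translation-invariant systems of finite spins in two dimensions. For walk-summable Gaussian models, Johnson, Chernyak and Chertkov [13] proved exponential accuracy of an inclusion-exclusion formula for the determinant, which involves no optimization over beliefs. Exponential decay of Gaussian correlations is classical [14]. Decay alone does not settle the question, because the Kikuchi free energy is not convex and its beliefs need not come from a joint distribution.

In this paper, we show that the answer depends on the dimension of the grid. In two dimensions, for every finite-range model and sufficiently large squares, the global minimizer is unique and exponentially accurate at every site. The required size depends only on the range and the condition number. The minimizer can be found by a local iteration, and the single-loop solution of [8] shows that the rate is optimal. In three dimensions, global minimization over cubes of side at least three fails for every Gaussian model on a large grid. For the Ising model, the minimum per site tends to $-\infty$ as the cubes grow. Local minimization can fail as well, even for a diagonally dominant Gaussian model.

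Section **2** reviews the Kikuchi approximation. Section **3** states the results, and section **4** concludes. The proofs are in the appendix.

## 2 Generalized Belief Propagation

We describe the target distributions in section **2.1**, the clusters in section **2.2**, and the free energy in section **2.3**.

### 2.1 Gaussian Models on Grids

Let $V=\{1,\dots,n\}^d$, and let $|i-j|$ be the maximum-norm distance. The target density is
$$p(\mathbf x)\propto\exp\{-\tfrac12\mathbf x^TS\mathbf x\},\qquad \mathbf x\in\mathbb R^V,\qquad \Sigma=S^{-1}.$$
For an integer $r\ge1$ and a number $\kappa\ge2$, let $\mathcal S(r,\kappa)$ be the set of symmetric matrices $S=(s_{ij})$ with eigenvalues in $[1,\kappa]$ and with $s_{ij}=0$ for $|i-j|>r$. The lower bound 1 only fixes the scale. The couplings may have any signs and may vary from site to site. We put $\xi=r\sqrt\kappa$.

### 2.2 Clusters and Counting Numbers

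Fix $L$ with $r<L\le n$, and put $N=n-L+1$. Give the intervals $I_k=[k,k+L-1]$, $1\le k\le N$, the sign $+1$. Give the overlaps $I_k\cap I_{k+1}$, $1\le k<N$, the sign $-1$.

A *region* $R$ is a product of $d$ such intervals, and its counting number $\sigma_R$ is the product of their signs. A *cluster* $W$ is a region whose sides all have length $L$. The $\sigma_R$ are the nonzero counting numbers that the cluster variation method assigns to these clusters and their intersections. Every nonempty subset $U$ of a cluster satisfies
$$\sum_{R\supseteq U}\sigma_R=1. \tag{1}$$

### 2.3 Gaussian Kikuchi Free Energy

A *belief* is a symmetric array $c=(c_{ij})_{|i-j|<L}$ whose restriction $c_W$ to each cluster is positive definite. It defines consistent zero-mean Gaussian densities $\tilde p_R$ with covariances $c_R$. Omitting a common constant, the Kikuchi free energy and the true free energy are
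$$F_L(c)=\frac12\sum_{i,j}s_{ij}c_{ij}-\frac{|V|}2-\frac12\sum_R\sigma_R\log\det c_R,\qquad F=\frac12\log\det S. \tag{2}$$
The stationary points of $F_L$ are the solutions of
$$\sum_R\sigma_R\,c_R^{-1}=S, \tag{3}$$
where each inverse is padded with zeros. Nonzero means would add a separate quadratic term whose minimizer is exact, so we omit them.

We write $\|u\|=\max|u_{ij}|$, taken over pairs with $|i-j|<L$, and $\|u\|_U$ for the maximum over such pairs inside $U$. We also write $\mathrm{SKL}(p,q)=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)$.

## 3 Main Results

Section **3.1** treats arbitrary models in two dimensions. Section **3.2** gives the matching lower bound, and section **3.3** treats higher dimensions.

### 3.1 On Two-Dimensional Grids

**Theorem 1.** *There are absolute constants $C,C_0,\gamma>0$ with the following property. Let $d=2$, $S\in\mathcal S(r,\kappa)$, and $C\xi\log2\xi\le L\le n$. Then $F_L$ has exactly one global minimizer $c^*$, and*
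$$\|c^*-\Sigma\|\le e^{-\gamma L/\xi},\qquad \max_W\mathrm{SKL}(p_W,\tilde p_W)\le e^{-\gamma L/\xi},\qquad \frac{|F_L(c^*)-F|}{|V|}\le e^{-\gamma L/\xi}. \tag{4}$$
*The set $\{c:\|c-\Sigma\|<L^{-C_0}\}$ contains $c^*$. On this set, the eigenvalues of the Hessian of $F_L$ lie in $[L^{-C_0},L^{C_0}]$.*

The bounds hold in every cluster and do not depend on $n$. They include models that are not walk-summable, whose Bethe free energy can be unbounded below [6]. Although $F_L$ is not convex in general, its global minimizer is tractable.

**Corollary 1.** *Under the assumptions of Theorem 1, write $S=S_d+S_o$ for the diagonal and off-diagonal parts. Start from $c=S_d^{-1}$ and apply gradient descent to the free energy of $S_d+\lambda S_o$, raising $\lambda$ from $0$ to $1$. With step sizes and a schedule depending only on $L$, this reaches $\|c-c^*\|\le\eta<1$ in $L^{O(1)}\log(2/\eta)$ parallel steps.*

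Each step updates an entry of $c$ using only the regions that contain it.

Theorem 1 also applies to hyperparameter estimation. Let an image have a Gaussian prior whose inverse covariance $A$ has range $r$ and condition number at most $\kappa$, and let it be observed in white noise of inverse variance $\beta$. The log marginal likelihood is $\frac12\log\det A-\frac12\log\det(A+\beta I)$ plus explicit terms in $\beta$, the data and the posterior mean. Replacing the two determinant terms by Kikuchi minima changes it by at most $2e^{-\gamma L/\xi}$ per pixel, uniformly in the data and in such hyperparameters.

### 3.2 On Grids Containing a Single Loop

**Theorem 2.** *Let $d=2$, let $r,\kappa,L$ be as in Theorem 1, and let $n\ge2L$. Put*
$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \ell=4\lceil L/r\rceil .$$
*There is $S\in\mathcal S(r,\kappa)$ whose couplings form one loop of length $\ell$ and for which, at every site $i$ of the loop,*
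$$\frac{c^*_{ii}}{\Sigma_{ii}}=\frac{1-q^\ell}{1+q^\ell},\qquad \Sigma_{ii}-c_{ii}^*\ge e^{-21L/\xi}. \tag{5}$$

The ratio in (5) equals $(1+\epsilon_0)^{-1/2}$, where $\epsilon_0=4q^\ell/(1-q^\ell)^2$ is the control parameter of [8]. Thus the worst-case error in two dimensions is $e^{-\Theta(L/\xi)}$, and one loop slightly larger than a cluster already produces it.

### 3.3 On Grids of Three or More Dimensions

**Theorem 3.** *Let $d\ge3$ and $L\ge3$.*

*(a) If $n\ge L+6$, then $\inf_cF_L(c)=-\infty$ for every $S$ of range less than $L$.*

*(b) Consider binary spins whose interactions each lie in a cluster and whose total energy is at most $E_0|V|$ in absolute value. As $n\to\infty$, the upper limit of the minimum Kikuchi free energy per site is at most*
$$E_0-\big(L^{d-2}(L-2)-2^{d-1}\big)\log2 .$$

The true free energy per site in (b) is at least $-E_0-\log 2$. Hence the hierarchy of cubes, taken at its global minima, diverges for the three-dimensional Ising model at every positive temperature. It was observed in [3] that some region-based entropies exceed the largest possible entropy. Theorem 3 shows that this happens for the standard cubic clusters, with an excess that grows with their size.

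One might still hope for an accurate local minimum. Consider the homogeneous model on $\{1,\dots,n\}^3$ given by
$$s_{ii}=1+6\beta,\qquad s_{ij}=-\beta\ \text{ if } i-j \text{ is a permutation of }(1,-1,0), \tag{6}$$
with all other entries zero. It is diagonally dominant, hence walk-summable, and its eigenvalues lie in $[1,1+12\beta]$.

**Theorem 4.** *There are constants $\beta,\tau,\theta,K>0$ such that the following holds for all $L\ge2$ and $n\ge L+K$. At every local minimum of $F_L$ for the model (6), at least a fraction $\theta$ of the clusters satisfy*
$$\mathrm{KL}(p_W\|\tilde p_W)\ge\tau .$$
*The same holds for every model of range less than $L$ within operator-norm distance $\tau$ of (6).*

The unstable direction correlates opposite corners of the clusters. Along it, the Hessian has two positive terms for every three negative ones, as a honeycomb has two vertices for every three edges. Theorem 4 concerns whole cluster marginals, and it does not exclude accurate saddle points.

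## 4 Conclusion and Future Works

For finite-range Gaussian models of bounded condition number on a two-dimensional grid, minimizing the Kikuchi free energy over large squares is exponentially accurate at every site. A single loop determines the order of the worst-case exponent. With cubes, global minimization fails from side three onward on large grids, and local minimization can fail at every side.

Several questions remain. We have not treated singular priors, or the convergence of the usual GBP message updates to $c^*$. We also do not know whether the instability of Theorem 4 occurs in the isotropic nearest-neighbor model.

## Appendix: Proofs

### A.1 Conventions and Locality

In A.1–A.5, $P$ denotes a quantity $L^a$, and $\varepsilon$ denotes a quantity $L^ae^{-bL/\xi}$. The absolute constants $a,b>0$ may change from line to line. We have $r\le L$ and $\kappa\le L^2$. The constant $C$ is chosen last. Taking it large makes each of the finitely many products $P\varepsilon$ that occur as small as needed, and at most $e^{-\gamma L/\xi}$. We write $U^{+t}$ for the set of sites within distance $t$ of $U$.

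For zero-mean Gaussians $\mu,\nu$ with covariances $A,B$, let $D(\mu,\nu)$ be the least $t$ such that $e^{-t}B\preceq A\preceq e^tB$. This is a metric. It does not increase under marginalization, or when both laws are extended by the same linear Gaussian conditional law. We have $2\,\mathrm{KL}(\mu\|\nu)=\sum(\lambda-1-\log\lambda)$, summed over the eigenvalues of $B^{-1}A$. Therefore
$$D(\mu,\nu)=O\big(\mathrm{KL}(\mu\|\nu)^{1/2}\big)\quad\text{when }\mathrm{KL}(\mu\|\nu)\le1. \tag{7}$$

The first lemma is the argument of [14]. It holds in any dimension, and also on the infinite lattice. Here $S_U$ is a principal submatrix and $q$ is as in Theorem 2, so that $q\le e^{-2/\sqrt\kappa}$.

**Lemma 1.** *We have $|(S_U^{-1})_{ij}|\le2q^{|i-j|/r}$. If $U$ and $U'$ contain $i,j$ and agree within distance $kr$ of $i$, then $|(S_U^{-1})_{ij}-(S_{U'}^{-1})_{ij}|\le4q^k$.*

*Proof.* Chebyshev approximation gives a polynomial $f$ of degree less than $k$ with $|1/t-f(t)|\le2q^k$ on $[1,\kappa]$. Row $i$ of $f(S_U)$ is supported on, and determined by, the part of $U$ within distance $(k-1)r$ of $i$. ∎

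Under $p$, the variance of $x_i$ given $\mathbf x_T$ is $(S_{V\setminus T}^{-1})_{ii}\in[1/\kappa,1]$. Lemma 1 therefore applies to conditional variances.

Now let $d=2$. Order the sites $i=(a,b)$ first by row $b$ and then by column $a$. Put $U_i=\{j:j\ge i\}$, and let $G^0$ have $i$-th column
$$S_{U_i}^{-1}e_i\big/\sqrt{(S_{U_i}^{-1})_{ii}},$$
padded with zeros. Then $G^0$ is lower triangular and $(G^0)^TSG^0=I$. Its inverse $Q^0=(G^0)^TS$ satisfies $S=(Q^0)^TQ^0$, and $(Q^0_{ii})^{-2}$ is the variance of $x_i$ given all earlier sites.

By Lemma 1, the entries of $G^0$ and $Q^0$ are bounded by $Pq^{|i-j|/r}$. Put $m=\lfloor(L-1)/4\rfloor$, and obtain $G,Q$ by deleting the entries with $|i-j|>m$. This is a local autoregression in the spirit of [15]. The deleted parts have absolute row and column sums at most $\varepsilon$. Hence each of
$$S-Q^TQ,\qquad I-GQ,\qquad \Sigma-GG^T,\qquad I-Q\Sigma Q^T \tag{8}$$
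has operator norm at most $\varepsilon$. The first two vanish beyond distance $2m$. Also $F=\sum_i\log Q_{ii}$. We write $y_i=(Q\mathbf x)_i$.

### A.2 A Sum of Nonnegative Local Terms

Bounding a cluster entropy by conditional entropies is an idea of [11][12]; see also [16]. We keep the terms that such a bound discards. Put $t_0=1/(2\kappa L^2)$.

**Lemma 2.** *There are functions $\psi_i\ge0$ of the belief and numbers $|E_{ij}|\le\varepsilon$ such that*
$$F_L(c)-F=\sum_i\psi_i(c)+\sum_{|i-j|<L}E_{ij}c_{ij}. \tag{9}$$
*Each $\psi_i$ depends only on entries inside $\{i\}^{+L}$, and $\psi_i(\Sigma)\le\varepsilon$. Every array with $\|c-\Sigma\|\le t_0$ is a belief, and there the derivatives of $\psi_i$ up to order three are bounded by $P$.*

*Proof.* We measure Gaussian entropy by $h=\frac12\log\det$ of the covariance. Let $J_b=[\max(1,b-L+1),b]$. For $i=(a,b)$ and an interval $I\ni a$ of length at most $L$, let $h_i(I)$ be the conditional entropy of $x_i$, under the belief, given the earlier sites of $I\times J_b$. The chain rule, first over rows and then within rows, gives
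$$\frac12\sum_R\sigma_R\log\det c_R=\sum_{i=(a,b)}\ \sum_{I\ni a}\sigma_I\,h_i(I),$$
where $I$ runs over the signed intervals of section 2.2.

Let $k(a)$ be the element of $[1,N]$ closest to $a-\lfloor L/2\rfloor$. The interval $I_{k(a)}$ contains all columns within distance $m$ of $a$. The inner sum above equals $h_i(I_{k(a)})-\Delta_i$, where
$$\Delta_i=\sum_{k>k(a)}\big[h_i(I_{k-1}\cap I_k)-h_i(I_k)\big]+\sum_{k<k(a)}\big[h_i(I_k\cap I_{k+1})-h_i(I_k)\big] \tag{10}$$
and only indices with $a\in I_k$ occur. Each bracket is nonnegative, since conditioning reduces entropy. Its two conditioning sets differ in one column, at distance more than $m$ from $a$. Thus $\Delta_i(\Sigma)\le\varepsilon$ by Lemma 1.

Let $v_i$ be the variance of $y_i$ under the belief. Let $w_i=Q_{ii}^2\exp\{2h_i(I_{k(a)})\}\le v_i$ be its conditional variance, and put
$$\phi_i=\tfrac12(v_i-1-\log w_i)\ge0 .$$
At $c=\Sigma$, both $v_i$ and $w_i$ are within $\varepsilon$ of 1, by (8) and Lemma 1. Substitution in (2) gives
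$$F_L(c)-F=\sum_i(\phi_i+\Delta_i)+\tfrac12\sum_{i,j}(S-Q^TQ)_{ij}c_{ij}.$$

Repeat the construction with the order of the rows reversed, obtaining $\phi_i'$ and $\Delta_i'$. The average of the two identities is (9), with
$$\psi_i=\tfrac12(\phi_i+\Delta_i+\phi_i'+\Delta_i').$$
If $\|c-\Sigma\|\le t_0$, then $c_W\succeq I/(2\kappa)$ for every cluster. Each $\psi_i$ is an affine function plus a signed sum of $O(L)$ log determinants of principal submatrices of such matrices. This gives the derivative bounds. ∎

Write $\psi_i''[u]$ for the second derivative at $\Sigma$ in direction $u$, and $\|u\|_i$ for $\|u\|_{\{i\}^{+L}}$. For $\|u\|\le t_0$, Taylor's formula gives
$$\big|\psi_i(\Sigma+u)+\psi_i(\Sigma-u)-\psi_i''[u]\big|\le\varepsilon+P\|u\|_i^3. \tag{11}$$
Since $\psi_i\ge0$, it follows that
$$\psi_i(\Sigma+u)\le\varepsilon+P\|u\|_i^2. \tag{12}$$

### A.3 The Local Terms Control the Whole Cluster

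The next lemma is the main step. Put $\omega(t)=\min(t^2,t)$. Then $t\le1+\omega(t)$ and $\omega(t+t')\le4\omega(t)+4\omega(t')$.

**Lemma 3.** *Let $c$ be any belief, let $\delta=c-\Sigma$, and let $W$ be a cluster. Put $\Psi=\sum_{i\in W^{+2L}}\psi_i(c)$. Then*
$$\omega(\|\delta\|_W)\le P\Psi+\varepsilon+\varepsilon\,\omega(\|\delta\|_{W^{+2L}}). \tag{13}$$

*Proof.* Put $M=1+\|\delta\|_{W^{+2L}}$. It suffices to prove $\|\delta\|_W\le P\sqrt\Psi+\varepsilon M$ when $\Psi$ is below a suitable threshold $1/P$, and $\|\delta\|_W\le P\Psi+\varepsilon M$ otherwise. Both cases use
$$x_j=(G\mathbf y)_j+((I-GQ)\mathbf x)_j,\qquad j\in W. \tag{14}$$

*Large $\Psi$.* For fixed $j$, the sites in (14) lie in one cluster, because $4m+1\le L$. Take variances under the belief on that cluster. From $v_i-1-\log v_i\le2\phi_i\le4\Psi$ we get $v_i\le2+8\Psi$. Hence $c_{jj}\le P(1+\Psi)+\varepsilon M$. Since $c_W$ is positive definite and $\Psi>1/P$, the required bound follows.

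*Small $\Psi$.* We glue the beliefs near $W$ into one joint Gaussian law.

*Step 1: strips.* Let $A$ be the interval of columns within distance $L$ of $W$. For an interval $J$ of at most $L$ rows, define
$$\mu_J=\frac{\prod_{I_k\subseteq A}\tilde p_{I_k\times J}}{\prod_{I_k,I_{k+1}\subseteq A}\tilde p_{(I_k\cap I_{k+1})\times J}} .$$
This Markov extension is a Gaussian density on $A\times J$ with marginals $\tilde p_{I_k\times J}$. Its entropy is the corresponding signed sum of entropies.

Let $b$ be a row meeting $W^{+m}$. Put $J_b^-=J_b\setminus\{b\}$, and let $\nu_b$ be the marginal of $\mu_{J_b}$ on $A\times J_b^-$. The laws $\nu_b$ and $\mu_{J_b^-}$ agree on each rectangle $I_k\times J_b^-$, and $\log\mu_{J_b^-}$ is a sum of functions on these rectangles. Therefore
$$\mathrm{KL}(\nu_b\|\mu_{J_b^-})=h(\mu_{J_b^-})-h(\nu_b).$$

For $i=(a,b)$ with $a\in A$, let $\bar h_i$ be the conditional entropy of $x_i$ under $\mu_{J_b}$ given all earlier sites of the strip. Among the indices $k$ with $a\in I_k\subseteq A$, let $k_A(a)$ be the one closest to $k(a)$. Then $\bar h_i\le h_i(I_{k_A(a)})$. The chain rule and the computation leading to (10) give
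$$h(\mu_{J_b})-h(\nu_b)=\sum_{a\in A}\bar h_i,\qquad h(\mu_{J_b})-h(\mu_{J_b^-})=\sum_{a\in A}\big[h_i(I_{k_A(a)})-\Delta_i^A\big],$$
where $\Delta_i^A$ is the sum of some of the brackets in (10). Subtracting, we obtain
$$\mathrm{KL}(\nu_b\|\mu_{J_b^-})+\sum_{a\in A}\big[h_i(I_{k_A(a)})-\bar h_i\big]\le\sum_{a\in A}\Delta_i\le2\Psi. \tag{15}$$
All terms on the left are nonnegative. By (7), $D(\nu_b,\mu_{J_b^-})=O(\sqrt\Psi)$.

The marginal of $\mu_{J_{b-1}}$ on $A\times J_b^-$ is also within distance $O(\sqrt\Psi)$ of $\mu_{J_b^-}$. For $b\le L$ the two laws are equal. For $b>L$, apply (15) in the reversed order to row $b-L$, using the terms $\Delta_i'$.

*Step 2: gluing.* Let $b_0,\dots,b_1$ be the rows meeting $W^{+m}$. Start with the law $\mu_{J_{b_0}^-}$. Append the rows $b=b_0,\dots,b_1$ in turn, drawing row $b$ from its conditional law under $\mu_{J_b}$ given the rows $J_b^-$. Call the resulting law $\hat\mu$. By Step 1, the triangle inequality and induction,
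$$D(\hat\mu_{A\times J_b},\mu_{J_b})=O(L\sqrt\Psi)\qquad(b_0\le b\le b_1). \tag{16}$$
We choose the threshold for $\Psi$ so that this is at most $\log2$.

*Step 3: innovations.* Let $i=(a,b)\in W^{+m}$, so that $k_A(a)=k(a)$. Write $y_i=\pi_i+\zeta_i$, where the linear form $\pi_i$ is the conditional expectation of $y_i$ under $\mu_{J_b}$ given the earlier sites of the strip. Then $\zeta_i$ has variance $\bar w_i=Q_{ii}^2e^{2\bar h_i}$. By (15),
$$\mathrm{Var}_{\mu_{J_b}}(\pi_i)+(\bar w_i-1-\log\bar w_i)=v_i-1-\log\bar w_i=2\phi_i+2\big[h_i(I_{k(a)})-\bar h_i\big]\le8\Psi .$$
Under $\hat\mu$, the conditional law of $x_i$ given all earlier sites is the one prescribed by $\mu_{J_b}$. So under $\hat\mu$ the $\zeta_i$ are independent, with variances $1+O(\sqrt\Psi)$. By (16), each $\pi_i$ has variance at most $16\Psi$ under $\hat\mu$. Hence the covariance matrix of $(y_i)_{i\in W^{+m}}$ differs from the identity by $O(\sqrt\Psi)$ in each entry.

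By (16), the sites appearing in (14) have variance at most $2M$ under $\hat\mu$. Equations (8) and (14) now show that the covariance of $\hat\mu$ on $W$ differs from $\Sigma_W$ by at most $P\sqrt\Psi+\varepsilon M$ in each entry. Finally, $W$ lies in the strip of its top row, so (16) gives $D(\hat\mu_W,\tilde p_W)=O(L\sqrt\Psi)$. Thus $\|\delta\|_W\le P\sqrt\Psi+\varepsilon M$. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

*Existence and accuracy.* We use the hole-filling argument of elliptic regularity theory [17]. Fix $0<t\le t_0$. Let $c=\Sigma+\delta$ be a belief with $\|\delta\|>t$, and let $X$ be the set of sites that belong to a pair with $|\delta_{ij}|>t$. Put $X_k=X^{+4kL}$, and let $\mathcal E_k$ be the sum of $\omega(|\delta_{ij}|)$ over the unordered pairs inside $X_k$, including diagonal pairs.

Obtain $c^{(k)}$ from $c$ by replacing all entries inside $X_k$ by those of $\Sigma$. Then $\|c^{(k)}-\Sigma\|\le t$, so $c^{(k)}$ is a belief. Suppose that $F_L(c)\le F_L(c^{(k)})$ for every $k\ge0$.

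Put $Y=X_k^{+3L}$. For each pair inside $X_k$, apply Lemma 3 to a cluster containing it. Summing gives
$$\mathcal E_k\le P\sum_{i\in Y}\psi_i(c)+\varepsilon|X_k|+\varepsilon\mathcal E_{k+1}.$$
The terms $\psi_i$ with $i\notin Y$ agree at $c$ and $c^{(k)}$. So our supposition and (9), followed by (12), give
$$\sum_{i\in Y}\psi_i(c)\le\sum_{i\in Y}\psi_i(c^{(k)})+\varepsilon(|X_k|+\mathcal E_k)\le P(\mathcal E_{k+1}-\mathcal E_k)+\varepsilon(|X_k|+\mathcal E_k).$$
Combining these bounds and absorbing $\varepsilon\mathcal E_k$ on the left, we get
$$\mathcal E_k\le\frac P{1+P}\,\mathcal E_{k+1}+\varepsilon|X_k| .$$

The sequence $\mathcal E_k$ is bounded because the grid is finite, and $|X_k|\le(8kL+1)^2|X|$. Iteration yields $\mathcal E_0\le\varepsilon_1|X|$, where $\varepsilon_1$ is of type $\varepsilon$ and does not depend on $t$. On the other hand, $\mathcal E_0\ge t^2|X|/2$. Taking $t=2\sqrt{\varepsilon_1}\le t_0$ gives a contradiction.

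Hence every belief outside the compact set $\{\|c-\Sigma\|\le t\}$ has strictly larger free energy than some belief inside it. So global minimizers exist, and all of them lie in this set. This proves the first bound in (4). The second follows because $\Sigma_W\succeq I/\kappa$. The third follows from (9) and (12).

*Uniqueness.* Let $u$ be a symmetric array, with Euclidean norm $|u|$, and fix a cluster $W$. Restrict $u$ to $W^{+3L}$ and, if the result is nonzero, rescale it to an array $u'$ with $\|u'\|=s\le t_0$. Lemma 3 at $\Sigma+u'$, together with $\psi_i(\Sigma-u')\ge0$ and (11), gives
$$\|u'\|_W^2\le P\sum_{i\in W^{+2L}}\psi_i''[u']+\varepsilon+Ps^3 .$$
Take $s$ to be the cube root of this $\varepsilon$ and undo the scaling. The result is
$$\|u\|_W^2\le P\sum_{i\in W^{+2L}}\psi_i''[u]+\varepsilon\|u\|^2_{W^{+3L}} .$$
The same scaling applied to (11) shows that $\psi_i''[u]+\varepsilon\|u\|_i^2\ge0$. Insert these nonnegative quantities in place of $\psi_i''[u]$ and sum over $W$. By (9), we obtain
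$$|u|^2\le P\,F_L''(\Sigma)[u]+\varepsilon|u|^2 .$$

Thus the Hessian at $\Sigma$ is at least $I/P$. By locality and Lemma 2, on $\{\|c-\Sigma\|\le t_0\}$ the Hessian has operator norm at most $P$ and differs from its value at $\Sigma$ by at most $P\|c-\Sigma\|$. This proves the Hessian bounds for a suitable $C_0$. All global minimizers therefore lie in a convex set on which $F_L$ is strictly convex, so there is only one. ∎

*Proof of Corollary 1.* Use step size $L^{-C_0}$, and let $T$ be the derivative of the descent map at $c^*$. Its Euclidean operator norm is at most $1-L^{-2C_0}$, and each row of $T^k$ has at most $Pk^2$ nonzero entries. By the Cauchy-Schwarz inequality, the absolute row sums of $T^k$ are at most $Pk(1-L^{-2C_0})^k$. They are therefore at most $P$ for all $k$, and at most $1/4$ for some $k_0\le P$.

The nonlinear remainder in one step is at most $P\|c-c^*\|^2$. By induction over $k_0$ steps, there is a radius $\rho=1/P$ such that $k_0$ steps halve $\|c-c^*\|$ whenever it is at most $\rho$.

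Every $S_d+\lambda S_o$ is a convex combination of $S_d$ and $S$, so it lies in $\mathcal S(r,\kappa)$. Its inverse is $\kappa$-Lipschitz in $\lambda$. By Theorem 1, increasing $\lambda$ by at most $\rho/(4\kappa)$ moves the minimizer by at most $\rho/4+\varepsilon\le\rho/2$. Performing $k_0$ steps after each increase keeps the iterate within $\rho/2$ of the current minimizer. This reaches $\lambda=1$ in $P$ steps, after which each further $k_0$ steps halve the error. ∎

### A.5 Proof of Theorem 2

Put $g=\lceil L/r\rceil$. The loop consists of the sites $(1,1)+r(a,b)$, where $(a,b)$ runs over the integer points on the boundary of $[0,g]^2$. Give its sites the diagonal entry $(\kappa+1)/2$, and give consecutive sites the coupling $-(\kappa-1)/4$. Make all other sites independent with variance 1. Then $S\in\mathcal S(r,\kappa)$. For two sites $k$ steps apart on the loop,
$$\Sigma_{ij}=\frac{q^k+q^{\ell-k}}{\sqrt\kappa\,(1-q^\ell)} .$$

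No region meets two opposite sides of the loop, and a region that meets two adjacent sides contains their common corner. So every nonempty intersection of a region with the loop is a path with fewer than $\ell/2$ edges.

Define $c_{ij}=q^k/\sqrt\kappa$ for loop sites $k$ steps apart on such a path, and $c_{ij}=\Sigma_{ij}$ otherwise. Each $c_R$ is the covariance of a Markov chain together with independent variables. Hence $c$ is a belief, and
$$c_R^{-1}=\sum_{i\in R}c_{\{i\}}^{-1}+\sum_{\text{loop edges }\{i,j\}\subseteq R}\big(c_{\{i,j\}}^{-1}-c_{\{i\}}^{-1}-c_{\{j\}}^{-1}\big).$$
By (1), each site and each edge is counted once in $\sum_R\sigma_Rc_R^{-1}$. On the loop, the resulting diagonal and off-diagonal entries are
$$\sqrt\kappa\,\frac{1+q^2}{1-q^2}=\frac{\kappa+1}2,\qquad -\sqrt\kappa\,\frac q{1-q^2}=-\frac{\kappa-1}4 .$$
Thus $c$ solves (3). Since $\|c-\Sigma\|\le\varepsilon$, the strict convexity in Theorem 1 gives $c=c^*$. This proves the ratio in (5).

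Finally, $\Sigma_{ii}-c_{ii}^*\ge2q^\ell/\sqrt\kappa$. The lower bound follows from $\log(1/q)\le2.5/\sqrt\kappa$, $\ell\le8L/r$ and $\sqrt\kappa\le e^{L/\xi}$. ∎

### A.6 Proof of Theorem 3

Put $k=L^{d-2}(L-1)^2$. The regions with more than $k$ sites are the $N^d$ clusters and the $dN^{d-1}(N-1)$ regions with exactly one short side. Therefore
$$\begin{aligned}T:=-\sum_R\sigma_R(|R|-k)_+&=N^{d-1}L^{d-2}\big[d(N-1)(L-1)-N(2L-1)\big]\\&\ge N^{d-1}L^{d-2}\big[N(L-2)-3(L-1)\big].\end{aligned} \tag{17}$$
This is positive when $L\ge3$ and $N\ge7$.

(a) Choose a real $|V|\times k$ matrix $A$ in which any $k$ rows are independent, such as a Vandermonde matrix with distinct nodes. For $t>0$, take the belief $c=AA^T+tI$. As $t\to0$, the energy stays bounded and $\log\det c_R=(|R|-k)_+\log t+O(1)$. Hence $F_L(c)=\frac T2\log t+O(1)\to-\infty$.

(b) Choose $A$ uniformly among the $|V|\times k$ matrices over $\mathbb F_2$. Given $A$, let the spins be $A\mathbf z$ with $\mathbf z$ uniform in $\mathbb F_2^k$. The entropy of region $R$ is then $(\operatorname{rank}A_R)\log2$, where $A_R$ consists of the rows in $R$.

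For a uniform $a\times b$ binary matrix with $a\le b$, the expected number of nonzero row dependencies is $(2^a-1)2^{-b}<1$. Thus its expected rank is at least $a-1$. At most $2^{d-1}N^d$ regions have positive sign, and $\sum_R\sigma_R|R|=|V|$ by (1). So some $A$ satisfies
$$\sum_R\sigma_R\operatorname{rank}A_R\ge|V|+T-2^{d-1}N^d .$$
Use the marginals of this distribution as beliefs. Their energy is at most $E_0|V|$. Dividing by $|V|$ and using (17) gives the claim. ∎

### A.7 Proof of Theorem 4

We exhibit directions of negative curvature near the true marginals. This type of obstruction was used for the Bethe free energy in [18]. The second derivative
$$F_L''(c)[u]=\frac12\sum_R\sigma_R\operatorname{tr}\big(c_R^{-1}u_Rc_R^{-1}u_R\big) \tag{18}$$
does not depend on $S$, and it is nonnegative at a local minimum.

*The model on $\mathbb Z^3$.* Under (6), the layers $\{i:i_1+i_2+i_3=\text{const}\}$ are independent triangular lattices. Let $v$ be the variance of a site and $\varrho<1$ the correlation of two coupled sites.

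The variance $v$ is the mean of $1/(1+\beta\lambda(z))$ over a two-dimensional torus, where the symbol $\lambda\ge0$ of the layer Laplacian satisfies $\lambda(z)=O(|z|^2)$. So $\beta v\to\infty$ as $\beta\to\infty$. For coupled sites, $S\succeq\beta(e_i-e_j)(e_i-e_j)^T$, which gives $2v(1-\varrho)\le1/\beta$. We can therefore fix $\beta$ with $\varrho>1/2$.

*The direction.* Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the unit vectors of the lattice, and put $\mathbf t=(L-1)(1,1,1)$. Let $W_y$ be the cluster with opposite corners $y$ and $y+\mathbf t$. Take a translate $Y$ of
$$\{y\in\mathbb Z_{\ge0}^3:y_1+y_2+y_3=k\},$$
so that $|Y|=\binom{k+2}2$. Let $u$ equal 1 on the pairs $\{y+\mathbf e_a,\ y+\mathbf t\}$ with $y\in Y$ and $a=1,2,3$, and 0 elsewhere.

Each such pair lies in exactly three regions: $W_y$, $W_{y+\mathbf e_a}$, and their intersection. At $c=\Sigma$, each $c_R$ is block diagonal by layers, and the terms of (18) are as follows.

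1. In $W_y$ with $y\in Y$, the direction joins the triangle $\{y+\mathbf e_a\}_{a=1}^3$ to the corner $y+\mathbf t$. The triangle and the corner are each the whole intersection of a layer with the cluster. The contribution is $3/((1+2\varrho)v^2)$.

2. A cluster $W_x$ with all three points $x-\mathbf e_a$ in $Y$ contributes the same amount. There are at most $|Y|$ such clusters.

3. There are $3(k+1)$ clusters $W_x$ with only one or two of these points in $Y$. Each contributes at most $2/((1-\varrho)v^2)$, since the least eigenvalue of the covariance of a triangle is $(1-\varrho)v$.

4. Each of the $3|Y|$ intersections contains one pair, formed by two corners that are each alone in their layer. It contributes $-1/v^2$.

Adding these terms gives
$$v^2F_L''(\Sigma)[u]\le\binom{k+2}2\Big(\frac6{1+2\varrho}-3\Big)+\frac{6(k+1)}{1-\varrho}. \tag{19}$$
Since $\varrho>1/2$, we can fix $k$ so that the right side is at most $-2$. Neither $\beta$ nor $k$ depends on $L$.

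*Finite grids.* The layers remain independent on $V$. The calculation used only the covariances of a bounded number of sites and triangles. By Lemma 1, there is a constant $K'$ such that $v^2F_L''(\Sigma)[u]\le-1$ whenever the clusters involved are at distance at least $K'$ from the boundary. The sum of the absolute values of the terms is bounded independently of $L$ and $n$.

For positive definite $A,B$, the quantity $\operatorname{tr}(AuBu)$ is nonnegative and nondecreasing in each of $A$ and $B$. Hence, if $D(\tilde p_W,p_W)\le\tau_1$ on all the clusters involved, each term of (18) changes by a factor between $e^{-2\tau_1}$ and $e^{2\tau_1}$. For a small constant $\tau_1$, the sum stays negative. At a local minimum, one of these clusters must therefore satisfy $D(\tilde p_W,p_W)>\tau_1$.

Put $K=k+2K'+4$. The set $[1,N]^3$ of cluster positions contains $\lfloor N/K\rfloor^3\ge N^3/(2K)^3$ disjoint cubes of side $K$. Each cube holds one copy of the construction with margin $K'$. So at least a fraction $\theta=(2K)^{-3}$ of the clusters satisfy $D(\tilde p_W,p_W)>\tau_1$.

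Because (18) does not depend on the model, this conclusion also holds at every local minimum for a perturbed matrix $S'$. Let $p'$ be its density. Since $S\succeq I$, we have $D(p',p)\le\tau_1/2$ when the operator norm of $S'-S$ is below a small constant. The same clusters then satisfy $D(\tilde p_W,p'_W)>\tau_1/2$. By (7), their KL distances are bounded below by a positive constant. Taking $\tau$ smaller than both constants completes the proof. ∎
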